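# A short proof of a polynomial bound for the out-of-kilter method by halving the largest overload

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghiyasvand (2014) showed that an out-of-kilter algorithm, given no feasible flow, solves the minimum cost flow problem or detects its infeasibility in $O(m^2n\log(nU))$ time. Here the network has $n$ nodes, $m$ arcs, real costs and integer bounds of absolute value at most $U$. We prove this result with a simpler out-of-kilter algorithm that has one rule: move half of the largest bound violation onto a shortest residual path, regardless of the capacity of that path. The proof consists of one invariant and one counting argument. It gives $O(m\log(nU))$ shortest path computations, which is also the improved bound sketched in that paper, and it yields a repair of an infeasible network. We also give a short proof of the $O(m^2n\log(nU))$ bound for Ghiyasvand's own algorithm, after small corrections to its printed rules.

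**Keywords:** minimum cost circulation, out-of-kilter algorithm, shortest paths, infeasible networks

## 1. Introduction

The out-of-kilter method of Minty (1960) and Fulkerson (1961) keeps a circulation and a set of node potentials, and corrects the arcs that violate the optimality conditions. Its generic form can take exponential time. Edmonds and Karp (1972) obtained a polynomial algorithm for the minimum cost flow problem by scaling the capacities, and Lawler (1976) presented their technique in out-of-kilter form. Ciupala (2005) gave a scaling out-of-kilter algorithm that starts from a feasible flow.

The MOK algorithm of Ghiyasvand (2014) needs no feasible flow. Following Ervolina and McCormick (1993), it relaxes the optimality conditions by a parameter $\beta$. It halves $\beta$ in each phase and restores the relaxed conditions by Minty's lemma. The main theorem of that paper (Theorem 4) bounds the running time by $O(m^2n\log(nU))$. The paper also sketches a faster version with $O(m)$ shortest path computations per phase, and explains how to repair an infeasible network.

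This paper reaches the same bounds more directly. We keep the condition on the signs of the reduced costs exactly, and allow only the arc bounds to be violated. The flow moved in an iteration may overload the path that receives it. This is harmless, because the new overloads are at most half of the one being treated. Thus the capacity of a path never has to be estimated, and we need no scaling parameter, rounding, colouring lemma or feasibility theorem. We call the result the *halving algorithm*. The only outside result that we use is the running time of a shortest path algorithm.

Our aim is simplicity, and faster algorithms are known. See Orlin (1993) for a strongly polynomial algorithm, and the preprint of Wice (2026) for a randomized near-linear algorithm on integer data.

Section 2 fixes the notation. Section 3 presents the halving algorithm and proves the main theorem. Section 4 treats a faster start and the MOK algorithm itself. Section 5 compares the proof with earlier ones and discusses infeasible networks.

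## 2. Preliminaries

### 2.1. Notation and definitions

Let $D=(N,A)$ be a directed graph with $n\ge2$ nodes and $m$ arcs, each an ordered pair of distinct nodes. Components can be treated separately, so we assume that the underlying graph is connected. Hence $n-1\le m<n^2$.

Each arc $a$ has a real cost $c_a$ and integer bounds $l_a\le u_a$ of absolute value at most $U$, where $U\ge1$. Integrality is also needed in Ghiyasvand (2014), for the stopping rule $\beta<1/m$. Arithmetic operations take unit time.

We write $SP(n,m)\ge m$ for the time needed to find shortest paths from one node in a graph with $n$ nodes, $O(m)$ arcs and nonnegative lengths. Dijkstra's (1959) algorithm gives $SP(n,m)=O(n^2)$.

For each $a=(i,j)\in A$ we introduce a new *reverse arc* $\bar a=(j,i)$, whose reverse is $a$. Let $E$ be the set of all $2m$ arcs. The data and every flow $x$ are extended to $E$ by

$$x_{\bar a}=-x_a,\qquad c_{\bar a}=-c_a,\qquad u_{\bar a}=-l_a,\qquad l_{\bar a}=-u_a .$$

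Sending flow along an arc therefore lowers the flow on its reverse. From now on, arcs are members of $E$ unless stated otherwise.

For $S\subseteq N$, the *cut* $(S,\bar S)$ is the set of arcs leaving $S$. The sums of $x$ and $u$ over this cut are $x(S,\bar S)$ and $u(S,\bar S)$.

### 2.2. The minimum cost flow problem and its certificates

A flow $x$ is a *circulation* if it is conserved at every node, or equivalently if $x(S,\bar S)=0$ for all $S$. It is *feasible* if, in addition, $x_a\le u_a$ for all $a\in E$. This condition includes the lower bounds. The problem is to find a feasible circulation minimizing $\sum_{a\in A}c_ax_a$.

The *overload* of an arc $a$ is $x_a-u_a$. The arc is *overloaded* if this number is positive, and *residual* if it is negative. Since $l_a\le u_a$, the reverse of an overloaded arc is residual. In particular, at most $m$ arcs are overloaded.

Given node potentials $\pi$, the reduced cost of $a=(i,j)$ is $c^\pi_a=c_a-\pi_i+\pi_j$. Our invariant is the usual optimality condition

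$$c^\pi_a\ge0\quad\text{for every residual arc }a. \tag{1}$$

**LEMMA 1** *Let $x$ be a circulation.*

**a)** *If $x$ is feasible and (1) holds, then $x$ has minimum cost.*

**b)** *If a cut $(S,\bar S)$ contains an overloaded arc and no residual arc, then $u(S,\bar S)<0$, and the network is infeasible.*

PROOF Let $y$ be any feasible circulation.

a) Potentials cancel in the cost of a circulation, and $c^\pi_a(y_a-x_a)$ is unchanged when $a$ is reversed. Hence

$$\sum_{a\in A}c_a(y_a-x_a)=\sum_{a\in E:\ c^\pi_a<0}c^\pi_a(y_a-x_a).$$

By (1), every arc in the second sum has $x_a\ge u_a\ge y_a$, so the sum is nonnegative.

b) We have $u(S,\bar S)<x(S,\bar S)=0$, whereas $y$ would give $0=y(S,\bar S)\le u(S,\bar S)$. $\square$

In case (a), the potentials $\pi$ are also called *optimal*.

## 3. The halving algorithm

Since the bounds may be violated, it is easy to satisfy (1) at the start.

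**LEMMA 2** *In $O(nm)$ time one can find potentials and an integer circulation that satisfy (1) and have all overloads at most $mU$.*

PROOF Take a spanning tree $T\subseteq A$, ignoring directions, and choose $\pi$ so that $c^\pi=0$ on $T$. Start with the zero flow. For each $a\in A\setminus T$, send flow in the direction of $a$ around the cycle that $a$ forms with $T$: send $u_a$ units if $c^\pi_a<0$, and $l_a$ units otherwise. Every arc of $E$ with negative reduced cost is now at its upper bound, so (1) holds. At most $m-1$ cycles were used, so $|x_a|\le(m-1)U$ for all $a$. $\square$

> **Begin**
>
> Find $x$ and $\pi$ by Lemma 2;
>
> **While** some arc is overloaded **do**
>
> 1. Choose an arc $b=(v,w)$ of largest overload, and let $k$ be its overload;
> 2. Compute the distances $d_i$ from $v$ along residual arcs, with lengths $c^\pi$;
> 3. If $d_w=\infty$, stop and report that the network is infeasible;
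> 4. Let $P$ be a simple shortest path from $v$ to $w$, and subtract $\min(d_i,d_w)$ from each $\pi_i$;
> 5. Send $\lceil k/2\rceil$ units around the cycle formed by $P$ and $\bar b$;
>
> Return $x$ and $\pi$;
>
> **End.**

**Algorithm 1.** The halving algorithm.

All arcs of the cycle in Step 5 are residual. The path $P$ is simple and cannot use $b$, so the cycle contains no arc together with its reverse. Clearly $x$ remains an integer circulation.

**LEMMA 3** *Every iteration preserves (1).*

PROOF Put $p_i=\min(d_i,d_w)$. For a residual arc $a=(i,j)$ we have $d_j\le d_i+c^\pi_a$ and $c^\pi_a\ge0$. Therefore $p_j\le p_i+c^\pi_a$, with equality on $P$. So the new reduced cost $c^\pi_a+p_i-p_j$ is nonnegative, and it is zero on $P$.

An arc can become residual in Step 5 only by losing flow, so it must be $b$ or the reverse of an arc of $P$. The latter arcs have reduced cost zero. The arc $b$ is left with overload $\lfloor k/2\rfloor\ge0$, so it does not become residual. $\square$

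**LEMMA 4** *If the largest overload is $K>0$, then within $m$ iterations the algorithm stops or all overloads are at most $K/2$.*

PROOF Call an arc *heavy* if its overload exceeds $K/2$. There are at most $m$ heavy arcs. Consider an iteration with $K/2<k\le K$. The heavy arc $b$ ends with overload $\lfloor k/2\rfloor\le K/2$. Every arc that gains flow was residual, so it ends with overload at most $-1+\lceil k/2\rceil\le K/2$. Thus the number of heavy arcs drops, and no overload exceeds $K$. $\square$

**THEOREM 1** *For real costs and integer bounds of absolute value at most $U$, the halving algorithm finds either a minimum cost circulation with optimal potentials, or a cut with $u(S,\bar S)<0$, which proves infeasibility. It performs at most $m(1+\lfloor\log_2(mU)\rfloor)$ iterations. Its running time is*

$$O\big(m\,SP(n,m)\log(nU)\big),$$

*and in particular $O(m^2n\log(nU))$.*

PROOF Overloads are integers and start at no more than $mU$, so Lemma 4 bounds the number of iterations. By Lemma 3, the lengths in Step 2 are nonnegative, so an iteration takes $O(SP(n,m))$ time. If the loop ends, Lemma 1(a) applies. If the algorithm stops in Step 3, Lemma 1(b) applies to $S=\{i\mid d_i<\infty\}$, because $b$ leaves $S$ and no residual arc does. $\square$

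This completes the proof of the main result.

## 4. Other implementations

### 4.1. A faster start

Auxiliary arcs remove $n$ from the logarithm. Give each $a\in A$ a parallel arc whose cost and bounds are zero. This does not change the problem. Set $\pi=0$. Put $x_a=u_a$ if $c_a<0$ and $x_a=l_a$ otherwise, and put $-x_a$ on the parallel arc.

This circulation satisfies (1) and has overloads at most $U$. Lemmas 1, 3 and 4 remain valid with parallel arcs, so at most $2m(1+\lfloor\log_2U\rfloor)$ iterations are needed.

### 4.2. The MOK algorithm

The counting argument of Lemma 4 also applies to Ghiyasvand's algorithm. Define

$$u^\pi_a=\begin{cases}u_a,&\text{if }c^\pi_a\le0,\\ l_a,&\text{if }c^\pi_a>0,\end{cases}\qquad\qquad e_a=x_a-u^\pi_a .$$

At least one of $a,\bar a$ has nonpositive reduced cost, so

$$u^\pi_a+u^\pi_{\bar a}\ge0\qquad\text{and}\qquad e_a+e_{\bar a}\le0. \tag{2}$$

The $\beta$-optimality conditions (6)–(8) of Ghiyasvand (2014) say exactly that $e_a\le\beta$ for all $a\in E$. Call $a$ *active* if $e_a\le0$.

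The MOK algorithm starts with $x=0$, $\pi=0$ and $\beta=U$. While $\beta\ge1/m$, it halves $\beta$ and runs a phase. In a phase, as long as some arc $b=(v,w)$ has $e_b>\beta$, it repeats the following step until $e_b\le\beta$. Let $S$ be the set of nodes reachable from $v$ along active arcs.

**(i)** If $w\in S$, send $\beta$ units around the cycle formed by a simple active path from $v$ to $w$ and $\bar b$.

**(ii)** Otherwise, let $Q=\{a\in(S,\bar S)\mid x_a\le u_a\}$. If $Q=\emptyset$, stop and report infeasibility. If not, add $\eta=\min_{a\in Q}c^\pi_a$ to the potentials on $S$.

This description adjusts the printed one in three places. First, the active arcs are those listed in Lemma 4 of that paper, which differs from the definition before it in some cases. Second, the chosen arc is kept until it is corrected. Third, $Q$ uses $x_a\le u_a$ instead of $x_a<u_a$. With the strict inequality, a single arc with $l=0$, $u=1$ and $c=-1$ would be reported infeasible.

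**THEOREM 2** *For real costs and integer bounds of absolute value at most $U$, the MOK algorithm as stated above finds optimal potentials or correctly reports infeasibility in $O(m^2n\log(nU))$ time. In the first case, a minimum cost circulation can be found within the same bound.*

PROOF We claim that any $e_a$ that increases in a step ends at most $\beta$. In (i), only active arcs gain flow, since $\bar b$ is active by (2).

In (ii), every arc $a$ of the cut is inactive, so $x_a>u^\pi_a\ge l_a$. This forces $c^\pi_a>0$ on $Q$, so $\eta>0$. The value of $e$ is nondecreasing in the reduced cost, so it can increase only on the reverse $\bar a$ of a cut arc. If the new reduced cost of $a$ is nonnegative, then $e_{\bar a}=l_a-x_a<0$. Otherwise $a\notin Q$, and $e_{\bar a}=u_a-x_a<0$. This proves the claim.

A phase starts with $e\le2\beta$ and, by (2), with at most $m$ arcs having $e_a>\beta$. By the claim, $e\le2\beta$ persists and no new such arc appears. Step (i) therefore corrects $b$. A potential change enlarges $S$, because an arc attaining $\eta$ becomes active and the arcs inside $S$ are unaffected. So a phase has at most $mn$ steps, each taking $O(m)$ time. There are $O(\log(nU))$ phases.

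If $Q=\emptyset$, then every arc of the cut, including $b$, is overloaded, and Lemma 1(b) applies. Otherwise the algorithm ends with $e\le\beta<1/m$. A cut has at most $m$ arcs, so

$$u^\pi(S,\bar S)\ge x(S,\bar S)-m\beta>-1$$

for all $S$. By integrality, $u^\pi(S,\bar S)\ge0$. By (2), the numbers $u^\pi_a$ are the upper bounds of a network, with lower bounds $-u^\pi_{\bar a}$. Theorem 1, applied to that network, must return a circulation $y\le u^\pi\le u$. If $c^\pi_a<0$, then $y_{\bar a}\le l_{\bar a}$, that is, $y_a\ge u_a$. Hence $y$ and $\pi$ satisfy (1), and both are optimal. $\square$

## 5. Comparison of the halving algorithm and earlier algorithms

### 5.1. The proofs

Ghiyasvand's proof sorts the arcs into five classes, according to the flow and the sign of the reduced cost. It relates these classes to two auxiliary networks and to Minty's lemma, and it takes its stopping criterion from Ervolina and McCormick (1993). Section 3 uses only the sign of $x_a-u_a$, and it ends with an exact optimal flow.

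The simplest earlier proofs known to us are two textbook forms of Edmonds–Karp scaling.

- Lawler (1976, Chapter 4) solves a sequence of problems with rounded bounds and transfers each solution to the next problem. Each problem is solved by the general out-of-kilter algorithm, whose analysis needs the colouring lemma and the cases of the kilter diagram.
- Ahuja, Magnanti and Orlin (1993, Section 10.2) use node imbalances and only those arcs with residual capacity at least $\Delta$. When $\Delta$ is halved, the newly admitted arcs may violate the reduced cost condition. They must be saturated, and the resulting imbalance must be bounded. Artificial arcs guarantee that paths of sufficient capacity exist.

In both proofs, scaling provides paths that can carry the required amount. The halving algorithm does not need such paths. It uses every residual arc at all times, so (1) is never lost and never has to be restored. The chosen arc $b$ needs no separate treatment either, since it never becomes residual.

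The separate ingredients are known. The potential update in Lemma 3 is that of Tomizawa (1971) and Edmonds and Karp (1972). The tree in Lemma 2 is the usual start of the dual network simplex method, which also keeps (1) while violating bounds. For polynomial versions of that method, see Orlin, Plotkin and Tardos (1993) and Armstrong and Jin (1997). The antisymmetric notation follows Goldberg and Tarjan (1990). Bound violations that shrink geometrically occur in Lawler (1976), Ervolina and McCormick (1993) and Ghiyasvand (2014). The analysis of step (ii) in Theorem 2 is the classical out-of-kilter argument, shortened by symmetry. Our contribution is the rule of Algorithm 1, which we have not seen stated elsewhere, and the short proof that it allows.

### 5.2. Infeasible networks

In the terminology of Ghiyasvand (2014), a circulation is a *$\delta$-min-cost flow* with respect to $\pi$ if $e_a\le\delta$ for all $a\in E$. For an infeasible network, the MOK algorithm supplies a flow that has this property for some $\delta^*$ but not for $\delta^*/2$. The halving algorithm supplies the same information, and its flow is optimal after the repair.

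**THEOREM 3** *Suppose that Algorithm 1 stops in Step 3 with flow $x$, potentials $\pi$ and largest overload $k$.*

**a)** *The flow $x$ is a $k$-min-cost flow with respect to $\pi$, and is not a $\delta$-min-cost flow for any $\delta<k$.*

**b)** *Replacing each $u_a$, $a\in E$, by $\max(u_a,x_a)$ relaxes the bounds by at most $mk$ in total, and makes $x$ a feasible circulation of minimum cost.*

PROOF a) If $c^\pi_a>0$, then $\bar a$ is not residual by (1), so $e_a=x_a-l_a\le0$. For every other arc, $e_a$ is the overload, which is at most $k$. On the other hand, $e_b\ge x_b-u_b=k$ for any potentials.

b) At most $m$ bounds change, each by at most $k$. The flow becomes feasible and the residual arcs stay the same, so Lemma 1(a) applies. $\square$

The proof of (a) also shows that the positive overloads are exactly the positive kilter numbers throughout Algorithm 1. As with the MOK algorithm, the repair is not claimed to be the smallest possible. For that problem, see McCormick (1997).

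As an illustration, take the example in Section 5 of Ghiyasvand (2014):

| Arc | (1,2) | (2,3) | (2,4) | (4,3) | (3,1) |
|---|---|---|---|---|---|
| Bounds | [4,8] | [4,8] | [7,10] | [6,12] | [4,11] |
| Cost | 2 | 3 | 1 | 0 | 4 |

With $T=\{(1,2),(2,3),(2,4)\}$, the algorithm runs as follows.

| Iteration | $b$ | $k$ | $P$ | Resulting $(x_{12},x_{23},x_{24},x_{43},x_{31})$ |
|---|---|---|---|---|
| Start | | | | $(4,-8,12,12,4)$ |
| 1 | (3,2) | 12 | 3–4–2 | $(4,-2,6,6,4)$ |
| 2 | (3,2) | 6 | 3–1–2 | $(7,1,6,6,7)$ |
| 3 | (3,2) | 3 | 3–1–2 | $(9,3,6,6,9)$ |

Now the overloaded arcs are exactly the three arcs of $E$ entering node 2, each with overload 1. The next iteration therefore reports infeasibility. Theorem 3 raises $u_{12}$ to 9 and lowers $l_{23}$ to 3 and $l_{24}$ to 6. This is the repair obtained in that paper.

## References

- AHUJA R.K., MAGNANTI T.L. and ORLIN J.B. (1993) *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, Englewood Cliffs, NJ.
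- ARMSTRONG R.D. and JIN Z. (1997) A new strongly polynomial dual network simplex algorithm. *Mathematical Programming* **78**, 131-148.
- CIUPALA L. (2005) A scaling out-of-kilter algorithm for minimum cost flow. *Control and Cybernetics* **34**(4), 1169-1174.
- DIJKSTRA E.W. (1959) A note on two problems in connexion with graphs. *Numerische Mathematik* **1**, 269-271.
- EDMONDS J. and KARP R.M. (1972) Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM* **19**, 248-264.
- ERVOLINA T.R. and MCCORMICK S.T. (1993) Two strongly polynomial cut cancelling algorithms for minimum cost network flow. *Discrete Applied Mathematics* **46**, 133-165.
- FULKERSON D.R. (1961) An out-of-kilter method for minimal-cost flow problems. *Journal of the Society for Industrial and Applied Mathematics* **9**, 18-27.
- GHIYASVAND M. (2014) A new polynomial-time implementation of the out-of-kilter algorithm using Minty's lemma. *Control and Cybernetics* **43**(1).
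- GOLDBERG A.V. and TARJAN R.E. (1990) Finding minimum-cost circulations by successive approximation. *Mathematics of Operations Research* **15**, 430-466.
- LAWLER E.L. (1976) *Combinatorial Optimization: Networks and Matroids*. Holt, Rinehart and Winston, New York.
- MCCORMICK S.T. (1997) How to compute least infeasible flows. *Mathematical Programming* **78**, 179-194.
- MINTY G.J. (1960) Monotone networks. *Proceedings of the Royal Society of London A* **257**, 194-212.
- ORLIN J.B. (1993) A faster strongly polynomial minimum cost flow algorithm. *Operations Research* **41**, 338-350.
- ORLIN J.B., PLOTKIN S.A. and TARDOS É. (1993) Polynomial dual network simplex algorithms. *Mathematical Programming* **60**, 255-276.
- TOMIZAWA N. (1971) On some techniques useful for solution of transportation network problems. *Networks* **1**, 173-194.
- WICE A. (2026) Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496.
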